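\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}

\begin{document}

\title[Growth in the Generalized Jacobi Method]{Superpolynomial Growth in the Generalized Jacobi Method with Random Pivots for Gaussian Dual Quaternion Hermitian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized Jacobi method of Chen and Zhang diagonalizes a dual quaternion Hermitian matrix by dual Givens rotations. Their error bound for the dual parts of the eigenvalues assumes that the dual parts of the iterates stay bounded. We show that these parts become superpolynomially large, even on random input. Let the standard and dual parts be independent Gaussian Hermitian matrices of order $n$ with real, complex or quaternion entries. Let the pivots be drawn uniformly at random or taken in a random cyclic ordering, with any fixed threshold. For fixed $0<\alpha<2/5$, with probability tending to one, the dual part has norm at least $\exp(cn^{\alpha/2}/\log^4n)$ after $n^{1+\alpha}$ pivots. In the real case the same bound holds for the derivative of the ordinary Jacobi iteration with respect to its input. For the largest-pivot rule we construct band matrices on which the growth is exponential in $n$.
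\end{abstract}

\maketitle

\section{Introduction}

Dual quaternion Hermitian matrices occur in robotics and formation control. Qi and Luo \cite{QL} showed that such a matrix of order $n$ has $n$ eigenvalues, all of them dual numbers. Chen and Zhang \cite{CZ} and Ding, Li and Wei \cite{DLW} proposed Jacobi methods for computing them. A main reason for this choice is the accuracy and stability of Jacobi's method for real matrices \cite{DV}. For uniformly random pivots, Detherage and Shah \cite{DS} recently proved a polynomial stability bound for that method.

Over dual numbers there is a new difficulty. A dual unitary transformation preserves the size of the standard part of a matrix, but not the size of its dual part. Accordingly, \cite[Theorem 3.5]{CZ} assumes a bound on the off-diagonal dual entries of the iterates, and the constant in that theorem depends on this bound. It plays the role of the growth factor in Gaussian elimination. Since elimination with partial pivoting shows little growth on random matrices \cite{TS}, one may expect the same here.

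We prove the opposite. For Gaussian input and random pivot orders, the dual part exceeds $\exp(n^{1/5-\eta})$ during the first sweep, with probability tending to one, for every fixed $\eta>0$ (Theorem \ref{main}). This covers the threshold method \cite[Algorithm 2]{CZ} with a random choice of pivots. A relative perturbation of one entry of the iterate can then be amplified by a factor of this size in the eigenvalues. Arithmetic with dual numbers is forward differentiation, so the theorem also concerns the ordinary Jacobi method with random pivots: on almost all Gaussian real symmetric matrices, its iterates depend on the input with superpolynomial sensitivity (Corollary \ref{cor}). For the largest-pivot method \cite[Algorithm 1]{CZ} we prove exponential growth in the worst case (Theorem \ref{greedy}). When the standard eigenvalues are simple, the diagonal still converges to the eigenvalues in exact arithmetic under both methods (Proposition \ref{conv}). The growth therefore belongs to the algorithm and not to the problem.

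The closest earlier results that we know are of two kinds. Parlett and Le \cite{PL} studied the forward instability of a tridiagonal QR step. Derivatives of iterative processes were studied by Gilbert \cite{Gi}, and their transient growth in optimization methods is known as the curse of unrolling \cite{SBGP,MKO}. Gutin \cite{Gu} runs matrix algorithms over dual numbers and other algebras, but does not study stability. Jacobi's method on random matrices has been examined by experiments \cite{DMOT} and by a heuristic statistical theory \cite{LHBC}, in which rotations between nearly equal diagonal entries are called resonances. We know of no earlier lower bound for the growth of its derivative.

Resonances also explain our result. After $n\tau$ steps the diagonal entries have spread over an interval of length about $\sqrt\tau$. A random pivot is then resonant with probability about $\tau^{-1/2}$, and it multiplies the dual parts of two rows by a constant factor. This suggests growth like $\exp(c\sqrt\tau)$. The difficulty is that the dual part is built from the same matrix that determines the rotations, so cancellation has to be excluded. We do this by an estimate that is uniform over all dual parts that the past rotations could have produced. The proof borrows Gaussian conditioning as used by Bolthausen \cite{Bo}, the method of characteristics for Dyson Brownian motion \cite{HL}, and a chaos inequality of Krahmer, Mendelson and Rauhut \cite{KMR}.

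Section \ref{pre} describes the iteration and the tools. Section \ref{rand} treats random pivots, and Section \ref{large} treats the largest pivot. Section \ref{final} contains final remarks.

\section{Preliminaries}\label{pre}

\subsection{Dual quaternion matrices}
Let $\mathbb F$ be the reals, the complex numbers or the quaternions, and let $\beta\in\{1,2,4\}$ be its real dimension. We write $\langle X,Y\rangle=\operatorname{Re}\tr X^*Y$ and $[X,Y]=XY-YX$. The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. The Hermitian matrices of order $n$ over $\mathbb F$ form a real Euclidean space $\mathcal H$. A \emph{Gaussian Hermitian matrix} is a standard Gaussian vector in $\mathcal H$. Its law is invariant under unitary conjugation.

A dual Hermitian matrix is $A+B\varepsilon$, where $A,B\in\mathcal H$ and $\varepsilon^2=0$. If $A$ has simple eigenvalues $\lambda_i$ with unit eigenvectors $x_i$, then the eigenvalues of $A+B\varepsilon$ are \cite{QL}
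\begin{equation}\label{eig}
\lambda_i+(x_i^*Bx_i)\varepsilon .
\end{equation}

\subsection{The generalized Jacobi iteration}
Fix a threshold $\delta\ge0$ and a sequence $p_1,p_2,\dots$ of pairs of distinct indices. Start from $A_0=A$, $B_0=B$, $U_0=I$ and $X_0=0$. Let $p_t=\{k,l\}$. If the pivot $(A_{t-1})_{kl}$ is zero or has modulus less than $\delta$, the step is skipped: $R_t=I$ and $\Omega_t=0$. Otherwise $R_t$ is a unitary matrix that differs from $I$ only in the block $p_t$ and diagonalizes this block of $A_{t-1}$. Any fixed Borel rule may be used to choose it. The skew-Hermitian matrix $\Omega_t$ is supported on $(k,l)$ and $(l,k)$, with
\[
(\Omega_t)_{kl}=\omega_t=\frac{(R_t^*B_{t-1}R_t)_{kl}}{(A_t)_{ll}-(A_t)_{kk}} .
\]
The Givens matrix of \cite{CZ} is $R_t(I+\Omega_t\varepsilon)$. The iterates are
\begin{align*}
A_t&=R_t^*A_{t-1}R_t,& B_t&=R_t^*B_{t-1}R_t+[A_t,\Omega_t],\\
U_t&=U_{t-1}R_t,& X_t&=R_t^*X_{t-1}R_t+\Omega_t .
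\end{align*}
The accumulated transformation is $U_t(I+X_t\varepsilon)$. Hence
\begin{equation}\label{closed}
B_t=U_t^*BU_t+[A_t,X_t],\qquad X_t=\sum_{s\le t}U_t^*U_s\Omega_sU_s^*U_t .
\end{equation}

\begin{lemma}\label{omega}
Suppose that a rotation is applied in the block $\{k,l\}$ of $(a_{ij})+(b_{ij})\varepsilon$. Then
\[
|\omega|\ge\frac{|(a_{kk}-a_{ll})b_{kl}-(b_{kk}-b_{ll})a_{kl}|}{(a_{kk}-a_{ll})^2+4|a_{kl}|^2}.
\]
\end{lemma}

\begin{proof}
Identify the traceless parts of the two blocks with the vectors $\mathbf a=(\frac{a_{kk}-a_{ll}}2,a_{kl})$ and $\mathbf b=(\frac{b_{kk}-b_{ll}}2,b_{kl})$ in $\mathbb R\times\mathbb F$. The rotation acts isometrically and sends $\mathbf a$ to $(\pm|\mathbf a|,0)$. So $2|\mathbf a||\omega|$ is the length of the component of $\mathbf b$ orthogonal to $\mathbf a$, and $2|\mathbf a|^2|\omega|=|\mathbf a\wedge\mathbf b|$. Keep only the coordinates of $\mathbf a\wedge\mathbf b$ that involve the first axis.
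\end{proof}

\subsection{Probabilistic tools}
Matrices over $\mathbb F$ are regarded as real matrices when the following results are applied.

\begin{itemize}
\item[(T1)] \cite{Tr1,Tr2} Let $Y_t$ be a symmetric matrix martingale of order $d$ with $Y_0=0$. If its increments have norm at most $R$ and its predictable quadratic variation has norm at most $v$, then
\[
\mathbb P(\max_t\|Y_t\|\ge x)\le2d\,e^{-x^2/(2v+2Rx/3)}.
\]
For a Gaussian or Rademacher series $\sum\xi_iF_i$ with $\|\sum F_iF_i^*\|\le v$ and $\|\sum F_i^*F_i\|\le v$, the same bound holds with $R=0$.

\item[(T2)] (Dual Sudakov inequality \cite[\S3.3]{LT}.) Let $\mathfrak n$ be a seminorm on $\mathbb R^d$ and $g$ a standard Gaussian vector. The Euclidean unit ball is covered by $\exp(C(\E\mathfrak n(g))^2/u^2)$ balls of $\mathfrak n$-radius $u$.

\item[(T3)] \cite[Theorem 3.1 and (2.1)]{KMR} Let $\mathcal T$ be a set of matrices with $\|\Gamma\|_F\le F$ and $\|\Gamma\|\le d$ for all $\Gamma\in\mathcal T$. Put $\mathcal E=\int_0^d\sqrt{\log N(\mathcal T,u)}\,du$, where $N(\mathcal T,u)$ is the covering number in operator norm. If $\xi$ is a vector of independent uniform signs, then
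\[
\sup_{\Gamma\in\mathcal T}\big|\|\Gamma\xi\|^2-\|\Gamma\|_F^2\big|\le C(\mathcal E^2+\mathcal EF+Fd)+x
\]
except with probability $2\exp(-c\min\{x^2/(d^2(\mathcal E+F)^2),\,x/d^2\})$.
\end{itemize}

\section{The Generalized Jacobi Method with Random Pivots}\label{rand}

We consider two pivot strategies, both independent of the input. In the first, the pairs $p_t$ are independent and uniform. In the second, they follow a uniformly random cyclic ordering of the $\binom n2$ pairs. The threshold method \cite[Algorithm 2]{CZ} leaves open which eligible pair is rotated next. Suppose that it chooses uniformly among them, or scans a random cyclic ordering. Then its first stage is our iteration with the skipped steps deleted. The experiments in \cite{CZ} use $\delta=1$.

\begin{theorem}\label{main}
Fix $\delta\ge0$ and $0<\alpha<2/5$, and put $T=\lfloor n^{1+\alpha}\rfloor$. Let $A$ and $B$ be independent Gaussian Hermitian matrices over $\mathbb F$, and use either random strategy. There is $c=c(\alpha,\delta)>0$ such that, with probability tending to one as $n\to\infty$, each of
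\[
\|B_T\|_F,\qquad\|X_T\|_F,\qquad\max_{t\le T}\max_{k\ne l}|(B_t)_{kl}|
\]
is at least $\exp(cn^{\alpha/2}/\log^4n)$.
\end{theorem}

We use the following notation in the proof. Let $g$ be an off-diagonal entry of a Gaussian Hermitian matrix, and put $v=\E|g|^2\mathbf 1_{|g|\ge\delta}$. Define
\[
\tau=\frac Tn,\quad L=\log n,\quad h=L^4,\quad\kappa=\frac{2v}{n-1},\quad\sigma=\sqrt{\frac{\kappa T}2},\quad K=\frac n{h\sigma}.
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend on $\alpha$ and $\delta$. We write $f\prec g$ if $f\le L^Cg$ for such a constant $C$ and all large $n$. Thus $\sigma\asymp\sqrt\tau$. Since $\alpha<2/5$,
\begin{equation}\label{slack}
f\prec\tau^2+n^{3/4}\quad\text{implies}\quad f=o(K).
\end{equation}

At time $t$, write $A_t=(a_{kl})$, $d_k=a_{kk}$, $D=\diag(d_k)$ and $B_t=(b_{kl})$. A pair is \emph{used} if it occurs among $p_1,\dots,p_t$. Each unused pair is the next pivot with the same probability $q=(1+O(\tau/n))/\binom n2$. Each used pair has probability at most $q$.

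We need two filtrations. The first, $\A_t$, is generated by $A$, $B$ and $p_1,\dots,p_t$. The second, $\F_t$, is generated by the diagonal of $A$, the pairs $p_s$ and the pivots $(A_{s-1})_{p_s}$ for $s\le t$. The matrices $U_t$ and $D$ are $\F_t$-measurable.

An event has \emph{overwhelming probability} if it fails with probability $O(n^{-C})$ for every $C$. For example, $\|A\|,\|B\|\lesssim\sqrt n$ and all entries of $A$ and $B$ are at most $L$, with overwhelming probability. A bound holds \emph{typically} if it holds at all stated times outside an event of probability $o(1)$. In each martingale argument we stop at the first failure of the bounds that the argument uses. These bounds are adapted to the filtration in question.

\subsection{The standard part}
For a pair $p$, let $\mathcal H_p\subset\mathcal H$ consist of the matrices supported on the two off-diagonal positions of $p$. Let $P_t$ be the orthogonal projector of $\mathcal H$ onto the sum of the diagonal matrices and the spaces $U_{s-1}\mathcal H_{p_s}U_{s-1}^*$, $s\le t$. Each step observes the projection of $A$ onto a subspace determined by the earlier observations and the new pair. By induction, $M_t=P_tA$ is $\F_t$-measurable, and given $\F_t$ the matrix $A-M_t$ is centered Gaussian with covariance $I-P_t$.

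For a positive semidefinite operator $Q$ on $\mathcal H$, put $\Theta(Q)=\E Y^2$, where $Y$ is centered Gaussian with covariance $Q$. The map $\Theta$ is additive and monotone. It satisfies $\Theta(I)\preceq\beta nI$ and $\|\Theta(Q)\|\le\tr Q$. Let $\Pi_s$ be the projector of $\mathbb F^n$ onto the span of the two columns of $U_{s-1}$ indexed by $p_s$. This span is the same for $U_s$.

\begin{lemma}\label{hist}
Typically, for all $t\le T$:
\begin{itemize}
\item[(i)] $\|M_t\|\prec\tau$, $\|M_t\|_F^2\prec n\tau$ and $\|\Theta(P_t)\|\prec\tau^2$;
\item[(ii)] $\|\sum_{s\le t}\Pi_s\|\prec\tau$, and every index lies in $\prec\tau$ used pairs;
\item[(iii)] $\max_k|d_k|\prec\sqrt\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\E(\Pi_s|\F_{s-1})\preceq qnI$, and a given index lies in $p_s$ with conditional probability at most $qn$. Since $Tqn\asymp\tau$, (ii) follows from (T1).

Let $Q_s=P_s-P_{s-1}$. Let $E_p$ be the projector onto $U_{s-1}\mathcal H_pU_{s-1}^*$, so that $\sum_pE_p\preceq I$. Call step $s$ \emph{regular} if $\|P_{s-1}E_{p_s}\|^2\le1/2$, and \emph{exceptional} otherwise. The conditional probability of an exceptional step is at most $2q\tr P_{s-1}\lesssim\tau/n$. By Markov's inequality, there are typically at most $L\tau^2$ such steps.

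At a regular step, $Q_s\preceq2(I-P_{s-1})E_{p_s}(I-P_{s-1})$. Hence
\[
\E(\Theta(Q_s)\mathbf 1_{\rm regular}|\F_{s-1})\preceq2q\beta nI .
\]
By (T1), the regular steps contribute $\prec\tau$ to $\Theta(P_t)$. Each exceptional step contributes at most $\beta$. This proves the last bound in (i).

Given $\F_{s-1}$ and $p_s$, the matrix $Q_sA$ is centered Gaussian with covariance $Q_s$. So $\|Q_sA\|_F\le L$ with overwhelming probability, and $\|M_t\|_F^2\prec n\tau$. Write $M_t=M'_t+M''_t$, where $M''_t$ is the sum of $Q_sA$ over the exceptional steps. These summands are orthogonal, so $\|M_t''\|_F^2\prec\tau^2$. Apply (T1) to the regular summands, truncated at $\|Q_sA\|_F\le L$. They remain martingale differences by symmetry, and we obtain $\|M'_t\|\prec\sqrt\tau$. This proves (i).

The pivot at step $s$ is the $p_s$ entry of $U_{s-1}^*(M'_{s-1}+M''_{s-1}+Q_sA)U_{s-1}$. The contribution of $M''_{s-1}$ exceeds $\sqrt\tau$ with conditional probability at most $q\|M''_{s-1}\|_F^2/\tau\prec q\tau$. Since $Tq\tau\asymp\tau^2/n$, all pivots are typically at most $S=\sqrt\tau L^C$, for some $C\ge1$.

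Put $f(x)=\cosh(x/S)$. A rotation with pivot $a$ replaces $d_k\ge d_l$ by $d_k+u$ and $d_l-u$, where $u\ge0$ and $u(u+d_k-d_l)=|a|^2$. If $|a|\le S$, the increase of $\sum_if(d_i)$ is
\[
\int_0^u\big(f'(d_k+x)-f'(d_l-x)\big)dx\lesssim\frac{|a|^2}{S^2}\big(f(d_k)+f(d_l)\big).
\]
Stop before the first pivot that exceeds $S$. Since $\sum_l|a_{kl}|^2\le\|A\|^2\lesssim n$, the expected relative increase given $\A_t$ is $O(1/(nS^2))=O(1/T)$. The maximal inequality for supermartingales shows that typically $\sum_if(d_i)\le n^2$. This gives (iii).
\end{proof}

We now compare $A_t$ with a fresh Gaussian matrix. Fix $t$, take an independent Gaussian Hermitian matrix $G'$, and put
\[
G=U_t^*\big((I-P_t)A+P_tG'\big)U_t,\qquad H=U_t^*BU_t,\qquad\Delta=A_t-G .
\]
Given $\F_t$, the matrices $G$ and $H$ are independent Gaussian Hermitian matrices. Moreover $\Delta=U_t^*(M_t-P_tG')U_t$. Let $e_{kl}^2=\E(|\Delta_{kl}|^2|\F_t)$. Lemma \ref{hist}(i) gives
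\begin{equation}\label{ekl}
\max_k\sum_le_{kl}^2\prec\tau^2,\qquad\sum_{k,l}e_{kl}^2\prec n\tau .
\end{equation}
By (T1) and Gaussian tail bounds, with overwhelming conditional probability,
\begin{equation}\label{Delta}
\|\Delta\|\prec\tau,\qquad|\Delta_{kl}|\le Le_{kl},\qquad|G_{kl}|,|H_{kl}|\le L\quad\text{for all }k,l.
\end{equation}

The next lemma locates the diagonal entries on the scale $h$. Put $m_t(z)=n^{-1}\sum_k(d_k-z)^{-1}$.

\begin{lemma}\label{local}
Typically, uniformly in $T/2\le t\le T$, $|x|\le\sigma$ and $\eta\in\{h,2h\}$,
\[
\im m_t(x+i\eta)=(1+o(1))\frac{\sqrt{4\kappa t-x^2}}{2\kappa t}\asymp\frac1\sigma .
\]
\end{lemma}

\begin{proof}
We first compute the drift at a time $s$ and a point $z$ with $\eta=\im z\ge1$ and $\im m_s(z)\lesssim1/\sigma$. Put $g_k=(d_k-z)^{-1}$, so that $\sum|g_k|^2\lesssim n/(\sigma\eta)$. A rotation with pivot $a$ in the block $\{k,l\}$ changes $nm_s(z)$ by
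\[
-\partial_z\log(1-|a|^2g_kg_l)=\frac{|a|^2g_kg_l(g_k+g_l)}{1-|a|^2g_kg_l}.
\]
The resolvent identity bounds this change by $2|a|^2/\eta^3$. The diagonal entries move by at most $|a|$, so $|1-|a|^2g_kg_l|^{-1}\le(1+|a|)^2$.

Given $\F_s$, the entry $a_{kl}$ is Gaussian. Its mean and covariance differ from those of $g$ by $O(e_{kl})$ and $O(e_{kl}^2)$. If $e_{kl}\le1$, its moments are therefore bounded, and $\E|a_{kl}|^2\mathbf 1_{|a_{kl}|\ge\delta}=v+O(e_{kl})$. For such a pair the expected change is
\[
vg_kg_l(g_k+g_l)+O\big(\eta^{-1}e_{kl}|g_k||g_l|+\eta^{-1}|g_k|^2|g_l|^2\big).
\]
Multiply by $q$ and sum over the pairs. By \eqref{ekl} and the Cauchy--Schwarz inequality, the first error term contributes $\prec n^{-1/2}\eta^{-2}$. The second contributes $O(\tau^{-1}\eta^{-3})$. The used pairs and the pairs with $e_{kl}>1$ cause an error $\prec\tau/(n\eta^3)$, again by \eqref{ekl}. Since $\alpha<1/2$, we obtain
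\begin{equation}\label{burgers}
\E\big(m_{s+1}(z)-m_s(z)\big|\F_s\big)=\kappa m_s(z)m_s'(z)+O\Big(\frac1{n\tau\eta^2}\Big).
\end{equation}

Now fix $t$ and $z=x+i\eta$ as in the statement. Let $z_0$ be the solution of $z_0+\kappa t/z_0=z$ in the upper half-plane, and put $m_*=-1/z_0$. Then $|z_0|\asymp\im z_0\asymp\sigma$, and $\im m_*$ has the asymptotic value stated in the lemma. Put
\[
z_s=z_0-\kappa sm_*,\qquad\eta_s=\im z_s,\qquad u_s=m_s(z_s)-m_* .
\]
Thus $z_t=z$, and $\eta_s$ decreases by $\kappa\im m_*\asymp1/(n\sigma)$ at each step. In particular $\sum_{r\le s}\eta_r^{-2}\lesssim n\sigma/\eta_s$.

Stop when $|u_s|>L^{-1}\im m_*$. Before this time, \eqref{burgers} and Taylor's formula give
\[
u_{s+1}-u_s=\kappa m_s'(z_s)u_s+O\big((n\tau\eta_s^2)^{-1}\big)+\xi_{s+1},
\]
where the $\xi_{s+1}$ are martingale differences of size $O(1/(n\eta_s))$. By Azuma's inequality, their sum up to time $s$ is $O(L\sqrt{\sigma/(n\eta_s)})=O(L/(\sigma\eta_s))$ with overwhelming probability. Also $|u_0|\lesssim L/\sigma^2$ and $|m_s'(z_s)|\le\im m_s(z_s)/\eta_s$. Hence
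\[
|u_s|\le\frac{CL}{\sigma\eta_s}+\sum_{r<s}\vartheta_r|u_r|,\qquad\vartheta_r=\Big(1+\frac1L\Big)\log\frac{\eta_r}{\eta_{r+1}} .
\]
We have $\prod_{r<j<s}(1+\vartheta_j)\le e\eta_r/\eta_s$ and $\sum\vartheta_r\lesssim L$. Gronwall's inequality gives $|u_s|\lesssim L^2/(\sigma\eta_s)\le L^{-2}/\sigma$, so the stopping time is never reached. A union bound over $t$ and over a grid of mesh $1/n$ in $x$ finishes the proof, since $|m_t'|\le1$.
\end{proof}

Resonances may be rare near the ends of the diagonal, so we give those rows a small weight. Choose $C_0$ such that $\max|d_k|\le\sigma L^{C_0}$ in Lemma \ref{hist}, and put
\[
\phi(x)=(1-x^2/\sigma^2)_+^2,\qquad\rho=\sigma^{-1}L^{-2C_0},\qquad w=\phi^2+\rho .
\]
Then $\rho\le w\le2$, $\rho^{-1}\prec\sqrt\tau$ and $h^2/\sigma^2=o(\rho)$. Since $|\phi'|\lesssim1/\sigma$,
\begin{equation}\label{wlip}
w(x)\le2w(y)+C(x-y)^2/\sigma^2 .
\end{equation}
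Write $w_k=w(d_k)$ and $\phi_k=\phi(d_k)$. For $f\in\mathbb R^n$ define
\[
c_{kl}=\frac{\sqrt{w_k+w_l}\,(d_k-d_l)}{(d_k-d_l)^2+h^2},\qquad\mu_{kl}(f)=\frac{\sqrt{w_k+w_l}\,(f_k-f_l)}{(d_k-d_l)^2+h^2}.
\]

\begin{lemma}\label{weights}
Typically, for $T/2\le t\le T$ and all $k,l$,
\[
c_{kl}^2\lesssim\frac{\min(w_k,w_l)}{h^2},\qquad\sum_lc_{kl}^2\gtrsim Kw_k,\qquad\sum_kw_k\gtrsim n .
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{wlip}. Next, integrate $\im m_t(x+ih)\gtrsim1/\sigma$ over $|x|\le\sigma/4$. Each index contributes at most $\pi/n$, and those with $|d_l|>\sigma/2$ contribute $O(h/\sigma)$ in total. Thus $\gtrsim n$ indices have $|d_l|\le\sigma/2$, and they have $w_l\gtrsim1$. This proves the third bound.

If $|d_k|>\sigma$, then $w_k=\rho$, and these indices give $\sum_lc_{kl}^2\gtrsim n/(\sigma L^{C_0})^2\ge K\rho$. If $|d_k|\le\sigma$, we use
\[
\frac{x^2}{(x^2+h^2)^2}\ge\frac13\Big(\frac4{x^2+4h^2}-\frac1{x^2+h^2}\Big).
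\]
Together with Lemma \ref{local}, it gives
\[
\sum_lc_{kl}^2\ge\frac{nw_k}{3h}\big(2\im m_t(d_k+2ih)-\im m_t(d_k+ih)\big)\gtrsim Kw_k .\qedhere
\]
\end{proof}

\subsection{The dual part}
Let $r_k$ be the norm of row $k$ of $X_t$. It is also the norm of column $k$. We measure growth by
\[
V_t=n+\sum_kw_kr_k^2,\qquad Z_t=n+\sum_{s\le t}\|\Omega_s\|_F^2 .
\]
Put $x_s=2|(X_{s-1})_{p_s}|^2$ and $\tilde x_s=2|(R_s^*X_{s-1}R_s)_{p_s}|^2$.

\begin{lemma}\label{Z}
Typically, for all $t\le T$,
\[
\frac{\rho Z_t}4\le V_t\le4Z_t,\quad\|\diag X_t\|_F^2\prec\frac\tau nZ_t,\quad\|\diag B_t\|_F^2\prec\tau Z_t,\quad\sum_{s\le t}\frac{\tilde x_s}{Z_{s-1}}\prec\frac\tau n .
\]
\end{lemma}

\begin{proof}
A rotation preserves the Frobenius norm of the pivot block, and $\Omega_s$ has zero diagonal. Hence
\begin{equation}\label{tele}
\|\diag X_t\|_F^2+\sum_{s\le t}\tilde x_s=\sum_{s\le t}x_s .
\end{equation}
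Also $\|X_s\|_F^2-\|X_{s-1}\|_F^2$ differs from $\|\Omega_s\|_F^2$ by at most $\frac12\|\Omega_s\|_F^2+2\tilde x_s$. Let $\Lambda_t=\sum_{s\le t}x_s/Z_{s-1}$. As long as $\Lambda_t\le1/8$, it follows that
\[
Z_t/4\le n+\|X_t\|_F^2\le2Z_t,
\]
and therefore $\E(\Lambda_{t+1}-\Lambda_t|\A_t)\le2q$. By Markov's inequality, typically $\Lambda_T\le L\tau/n$. This proves the first two bounds. The last one follows from \eqref{tele} by summation by parts, because $Z_s$ is nondecreasing.

The commutator $[A_s,\Omega_s]$ has zero diagonal. With $y_s=2|(B_{s-1})_{p_s}|^2$, we thus have
\begin{equation}\label{diagB}
\|\diag B_t\|_F^2\le\|\diag B\|_F^2+\sum_{s\le t}y_s .
\end{equation}
By \eqref{closed}, $\|B_t\|_F^2\lesssim nZ_t$, so $\E(y_{t+1}/Z_t|\A_t)\lesssim qn$. Markov's inequality gives typically $\sum_{s\le T}y_s/Z_{s-1}\le L\tau$. This proves the third bound.
\end{proof}

Let $\G_t$ be the set of unused pairs with $\delta+\frac12\le|a_{kl}|\le\frac h2$. With $b=(b_{11},\dots,b_{nn})$, put
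\[
\zeta_{kl}=c_{kl}b_{kl}-\mu_{kl}(b)a_{kl}.
\]
If $\{k,l\}\in\G_t$ is the next pivot, then it is rotated, and Lemma \ref{omega} gives
\begin{equation}\label{gain}
(w_k+w_l)|\omega_{t+1}|^2\ge|\zeta_{kl}|^2 .
\end{equation}
The following proposition excludes cancellation. It is the main step of the proof.

\begin{proposition}\label{key}
Typically, for all $T/2\le t\le T$,
\[
\sum_{p\in\G_t}\min\{1,|\zeta_p|^2/V_t\}\gtrsim K .
\]
\end{proposition}

\begin{proof}
Fix $t$. Condition on $\F_t$, and assume the bounds of Lemmas \ref{hist} and \ref{weights}. Steps 1--3 hold with overwhelming conditional probability and do not refer to the actual matrix $X_t$.

\emph{Step 1: the pairs.} Let $\G'$ consist of the unused pairs with $e_{kl}\le L^{-2}$ and $|G_{kl}|\ge\delta+1$. By \eqref{Delta}, $|\Delta_{kl}|\le1/L$ on $\G'$, and $\G'\subset\G_t$. Each index $k$ lies in $\prec\tau^2$ pairs that are used or have $e_{kl}>L^{-2}$. By \eqref{slack}, deleting them reduces $\sum_lc_{kl}^2$ by $o(Kw_k)$. Lemma \ref{weights} and Chernoff's bound now give, for all $k\ne j$,
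\begin{equation}\label{chern}
\sum_{l\ne j:\,\{k,l\}\in\G'}c_{kl}^2\mathbf 1_{|G_{lj}|\ge1}\gtrsim Kw_k,\qquad\sum_{l:\,\{k,l\}\in\G'}c_{kl}^2\mathbf 1_{|H_{kl}|\ge1}\gtrsim Kw_k .
\end{equation}
We condition further on the absolute values of all real coordinates of $G$ and $H$. This fixes $\G'$ and the sums in \eqref{chern}. The signs form a vector $\xi$ of independent uniform signs, and $\xi\mapsto(G,H)$ is a linear map of norm $O(L)$.

\emph{Step 2: a family of linear maps.} For $\omega\in\mathbb F^t$, let $X(\omega)$ be the sum in \eqref{closed} with arbitrary entries $\omega_s$ in the matrices $\Omega_s$. The real linear map $\omega\mapsto X(\omega)$ is $\F_t$-measurable. Consider all $(\omega,y,f)\in\mathbb F^t\times\mathbb R\times\mathbb R^n$ such that $Y=X(\omega)$ satisfies
\begin{equation}\label{par}
\begin{gathered}
ny^2+\sum_{k,j}w_k|Y_{kj}|^2=1,\qquad\|\diag Y\|_F^2\le\tfrac14,\\
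\|\omega\|^2\le\tau^{1/2}L^{C_1},\qquad\|f\|^2\le\tau^{3/2}L^{C_1}.
\end{gathered}
\end{equation}
Here $C_1$ is a large constant. Write $\mu_{kl}=\mu_{kl}(f)$ and $\nu_{kl}=1/\max\{1,h|\mu_{kl}|\}$. Define a real matrix $\Gamma$ by
\[
(\Gamma\xi)_{kl}=\nu_{kl}\big(c_{kl}(yH+[G,Y])_{kl}-\mu_{kl}G_{kl}\big),\qquad\{k,l\}\in\G',\ k<l .
\]
For every $F\in\mathcal H$, the first bound of Lemma \ref{weights} gives
\begin{equation}\label{comm}
\sum_{k,l}c_{kl}^2|[F,Y]_{kl}|^2\lesssim h^{-2}\|FYw(D)^{1/2}\|_F^2\le h^{-2}\|F\|^2 .
\end{equation}
Since $|\nu_{kl}\mu_{kl}|\le1/h$, we get $\|\Gamma\|\lesssim L/h$.

We next bound $\|\Gamma\|_F^2=\E\|\Gamma\xi\|^2$ from below. Distinct real coordinates of $G$ and $H$ make uncorrelated contributions. A real coordinate of $G_{kl}$, regarded as an element $x\in\mathbb F$, contributes $c_{kl}(xY_{ll}-Y_{kk}x)-\mu_{kl}x$ to the bracket. The first term is orthogonal to $x$, because the diagonal of $Y$ is purely imaginary. Since $|G_{kl}|\ge1$, it follows that $\E|(\Gamma\xi)_{kl}|^2\ge\nu_{kl}^2(S_{kl}+\mu_{kl}^2)$, where
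\[
S_{kl}=c_{kl}^2\Big(y^2\mathbf 1_{|H_{kl}|\ge1}+\sum_{j\ne k,l}\big(|Y_{kj}|^2\mathbf 1_{|G_{lj}|\ge1}+|Y_{lj}|^2\mathbf 1_{|G_{kj}|\ge1}\big)\Big)\lesssim h^{-2}.
\]
Either $\nu_{kl}=1$ or $\nu_{kl}^2\mu_{kl}^2=h^{-2}$. In both cases $\E|(\Gamma\xi)_{kl}|^2\gtrsim S_{kl}$. By \eqref{chern}, \eqref{par} and $\sum w_k\gtrsim n$, there is a constant $c_1>0$ such that
\begin{equation}\label{frob}
\|\Gamma\|_F^2\ge K_1:=c_1K,\qquad\|\Gamma\|_F^2\ge\sum_{\G'}\nu_{kl}^2\mu_{kl}^2 .
\end{equation}
Choose $\theta\in(0,1]$ with $\|\theta\Gamma\|_F^2=K_1$. Let $\mathcal T$ be the set of all matrices $\theta\Gamma$ obtained in this way.

\emph{Step 3: a uniform bound.} As functions of $f$, both $\nu_{kl}$ and $\nu_{kl}\mu_{kl}$ are $O(1)$-Lipschitz in the maximum norm. Hence
\[
\|\theta\Gamma-\theta'\Gamma'\|\lesssim L\big(|\theta-\theta'|+|y-y'|+\|X(\omega-\omega')\|+\|f-f'\|_\infty\big).
\]
The vector $(\theta,y,\omega,f/\sqrt\tau)$ lies in a Euclidean ball of radius $\prec\tau^{1/4}$. In these coordinates, the seminorm on the right has Gaussian mean $\prec\sqrt\tau$. For the term $\|X(\omega)\|$, this follows from (T1) and Lemma \ref{hist}(ii), since the variance matrix is unitarily similar to $\beta\sum_s\Pi_s$. Thus (T2) gives $\log N(\mathcal T,u)\prec\tau^{3/2}/u^2$. For $u\le n^{-2}$ we use the volume bound $\log N(\mathcal T,u)\lesssim n^2\log(n/u)$ instead. Therefore
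\[
\mathcal E^2\prec\tau^{3/2},\qquad\text{so that}\quad\mathcal E^2=o(K).
\]

Let $\mathcal S\subset\G'$ have at most $K_1$ elements, and delete the corresponding rows from all matrices in $\mathcal T$. This does not increase covering numbers. It reduces each squared Frobenius norm by $O(K_1L^2/h^2)=o(K)$. Apply (T3) with $x=K_1/10$. The failure probability is at most $2\exp(-cKh^2/L^2)$, while there are at most $\exp(3K_1L)$ sets $\mathcal S$. So, simultaneously for all these sets and all $\theta\Gamma\in\mathcal T$,
\begin{equation}\label{unif}
\sum_{p\in\G'\setminus\mathcal S}|(\theta\Gamma\xi)_p|^2\ge\tfrac45K_1 .
\end{equation}

\emph{Step 4: the actual iterate.} Take $y=V_t^{-1/2}$, $\omega=y(\omega_1,\dots,\omega_t)$ and $f=yb$, so that $Y=yX_t$. By Lemma \ref{Z}, these parameters typically satisfy \eqref{par}. By \eqref{closed},
\[
\theta\nu_py\zeta_p=(\theta\Gamma\xi)_p+\theta\nu_p\big(c_p[\Delta,Y]_p-\mu_p\Delta_p\big),\qquad p\in\G'.
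\]
By \eqref{comm} and \eqref{frob}, the last term has squared norm $O(\|\Delta\|^2+K_1/L^2)$. This is $o(K)$ by \eqref{Delta} and \eqref{slack}. Let $\mathcal S$ be the set of $p\in\G'$ with $y|\zeta_p|>1$. If $|\mathcal S|>K_1$, the assertion holds. Otherwise \eqref{unif} and $\theta\nu_p\le1$ give $\sum_{\G'\setminus\mathcal S}y^2|\zeta_p|^2\ge K_1/2$. A union bound over $t$ completes the proof.
\end{proof}

It remains to show that the motion of the weights does not undo this gain. For $p=\{k,l\}$, let $S_p$ be the part of $A_t$ in $\mathcal H_p$ if the pivot $p$ would be rotated, and zero otherwise. Write $\phi[x,y]$ for the divided difference, with $\phi[x,x]=\phi'(x)$. For a large constant $C$, put
\[
J_p=2\phi[d_k,d_l]\langle\phi(D)X_t,S_pX_t\rangle,\qquad\tilde J_p=\frac{C|a_{kl}|^2}{\sigma^2}(\phi_kr_k+\phi_lr_l)(r_k+r_l).
\]

\begin{lemma}\label{step}
Let $p=p_{t+1}=\{k,l\}$, and let $w_k',w_l'$ be the weights at time $t+1$. Then
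\begin{equation}\label{onestep}
V_{t+1}-V_t\ge\tfrac12(w_k'+w_l')|\omega_{t+1}|^2+J_p-\tilde J_p-2\tilde x_{t+1}.
\end{equation}
Typically, for $T/2\le t<T$,
\begin{equation}\label{errors}
\frac{|\E(J_p|\A_t)|}{V_t}+L\frac{\E(\tilde J_p|\A_t)}{V_t}+L\frac{\E(J_p^2|\A_t)}{V_t^2}=o(qK).
\end{equation}
\end{lemma}

\begin{proof}
Write $X=X_t$ and $R=R_{t+1}$. The new diagonal is $D'=R^*(D+S_p)R$. With $\tilde X=R^*XR$, convexity of the squared norm gives
\begin{align*}
\langle\tilde X,w(D')\tilde X\rangle-\langle X,w(D)X\rangle&=\|\phi(D+S_p)X\|_F^2-\|\phi(D)X\|_F^2\\
&\ge2\langle\phi(D)X,(\phi(D+S_p)-\phi(D))X\rangle .
\end{align*}
Suppose that $S_p\ne0$, and let $\lambda_1,\lambda_2$ be the eigenvalues of the pivot block. On this block, $\phi$ may be replaced by its affine interpolant at $\lambda_1,\lambda_2$. The derivative $\phi'$ is $O(\sigma^{-2})$-Lipschitz. Also $|(d_k-\lambda_1)(d_k-\lambda_2)|=|a_{kl}|^2$, and the eigenvalues lie within $|a_{kl}|$ of $d_k,d_l$. Hence $\phi(D+S_p)-\phi(D)$ equals $\phi[d_k,d_l]S_p$ plus a matrix of norm $O(|a_{kl}|^2/\sigma^2)$ supported on the block. So the right side is at least $J_p-\tilde J_p$. Adding $\Omega_{t+1}$ to $\tilde X$ and using $|x+\omega|^2-|x|^2\ge\frac12|\omega|^2-2|x|^2$ proves \eqref{onestep}.

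For \eqref{errors}, note that $\sum\phi_k^2r_k^2\le V_t$ and $\sum r_k^2\le V_t/\rho$. The matrix $(|a_{kl}|^2)$ has row sums $O(n)$. By the Cauchy--Schwarz inequality,
\[
\sum_p\tilde J_p\lesssim\frac{nV_t}{\sigma^2\sqrt\rho}\prec n\tau^{-3/4}V_t .
\]
Next, $|J_p|\lesssim\sigma^{-1}|a_{kl}|(\phi_k+\phi_l)r_kr_l$, and $|a_{kl}|\prec\tau$ by \eqref{Delta}. Hence $\sum_pJ_p^2\prec\tau^{3/2}V_t^2$. Both sums are small enough for \eqref{errors}.

Let $F^\delta$ be obtained from a matrix $F$ by deleting its diagonal and all entries of modulus less than $\delta$. Let $\Phi_{kl}$ be $\phi[d_k,d_l]$ times $q^{-1}\mathbb P(p_{t+1}=\{k,l\}|\A_t)$, with $\Phi_{kk}=0$. The matrix $\Phi$ is $\F_t$-measurable, and its entries are $O(1/\sigma)$. With $\circ$ denoting the entrywise product,
\[
\E(J_p|\A_t)=2q\langle\phi(D)X,(\Phi\circ A_t^\delta)X\rangle .
\]
By (T1) applied to the signs, $\|\Phi\circ G^\delta\|\prec\sqrt n/\sigma$. By \eqref{Delta},
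\[
|(A_t^\delta-G^\delta)_{kl}|\le|\Delta_{kl}|+\delta\,\mathbf 1_{||G_{kl}|-\delta|\le Le_{kl}} .
\]
Given $\F_t$, the indicators for $k<l$ are independent and have means $O(Le_{kl})$. So \eqref{ekl} and Chernoff's bound give $\|A_t^\delta-G^\delta\|_F^2\prec n^{3/2}\tau^{1/2}$ with overwhelming probability. Consequently
\[
|\E(J_p|\A_t)|\prec\frac{qV_t}{\sqrt\rho}\cdot\frac{n^{3/4}\tau^{1/4}}\sigma\prec qV_tn^{3/4}.
\]
Now apply \eqref{slack}.
\end{proof}

\subsection{Proof of the theorem and consequences}

\begin{proof}[Proof of Theorem \ref{main}]
We use an elementary inequality. Suppose that $0\le\gamma\le\frac14$, $\tilde\jmath\ge0$ and $y\ge\max\{1/n,\,1+\gamma+j-\tilde\jmath\}$. Then
\begin{equation}\label{log}
\log y\ge\gamma/2+j-40L(j^2+\tilde\jmath).
\end{equation}
If $|j|,\tilde\jmath\le\frac14$, this follows from $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$. Otherwise the right side is at most $-L$.

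By Lemma \ref{Z}, typically $V_{t+1}/V_t\ge\rho/16\ge1/n$. By \eqref{onestep}, we can apply \eqref{log} to $y=V_{t+1}/V_t$ with
\[
\gamma_t=\min\Big\{\frac14,\frac{(w_k'+w_l')|\omega_{t+1}|^2}{2V_t}\Big\},\qquad j_t=\frac{J_p}{V_t},\qquad\tilde\jmath_t=\frac{\tilde J_p+2\tilde x_{t+1}}{V_t}.
\]
We sum over $T/2\le t<T$. Put $W=\sqrt\tau/L^4$, and note that $W\asymp TqK$ and $W\to\infty$.

If $p\in\G_t$, the diagonal entries move by at most $h$. Then $w_k'+w_l'\gtrsim w_k+w_l$ by \eqref{wlip}. Thus \eqref{gain} and Proposition \ref{key} give $\E(\gamma_t|\A_t)\gtrsim qK$, and hence $\E(e^{-\gamma_t}|\A_t)\le e^{-cqK}$. By Markov's inequality, typically $\sum\gamma_t\gtrsim W$.

By \eqref{errors}, the conditional means of the $j_t$ sum to $o(W)$, and so do their conditional variances. Chebyshev's inequality gives $\sum j_t=o(W)$ in probability. By \eqref{errors} and Markov's inequality, $L\sum(j_t^2+\tilde J_p/V_t)=o(W)$ in probability. Finally, $L\sum\tilde x_{t+1}/V_t\prec\tau^{3/2}/n$ by Lemma \ref{Z}. We conclude that typically
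\[
\log V_T\gtrsim W .
\]

Since $V_T\le n+2\|X_T\|_F^2$ and $L=o(W)$, the bound for $X_T$ follows. Proposition \ref{key} at time $T$ provides a pair in $\G_T$ with $|\zeta_{kl}|^2\ge V_T/n^2$. By the definitions of $\G_T$ and $\zeta_{kl}$, this pair satisfies
\begin{equation}\label{pair}
|a_{kl}|\ge\tfrac12,\qquad\max\{|b_{kl}|,|b_{kk}|,|b_{ll}|\}\ge e^{cW}.
\end{equation}
This proves the bound for $B_T$. If the large entry is diagonal, then \eqref{diagB} shows that some $y_s$ is at least $e^{cW}$. This proves the third bound, after decreasing $c$.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, there is $c>0$ such that the following statements hold with probability tending to one, where $\mathcal K=\exp(cn^{\alpha/2}/\log^4n)$.
\begin{itemize}
\item[(i)] For every $u>0$, there is a Hermitian perturbation of $B_T$, of relative size $u$ in one entry and its mirror entry, that moves the dual part of an eigenvalue by at least $u\mathcal K$. Any such perturbation of the input $B$ moves it by at most $u\log n$.
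\item[(ii)] Let $\mathbb F=\mathbb R$, and choose the rotation angles in $[-\pi/4,\pi/4]$ as usual. Then the ordinary Jacobi map $A\mapsto A_T$ is differentiable at $A$, and its derivative has operator norm at least $\mathcal K$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) The eigenvalues $\lambda_i$ of $A$ are almost surely simple. By \eqref{eig}, the dual parts $\eta_i$ satisfy $\sum\eta_i=\tr B_T$ and $\sum\lambda_i\eta_i=\langle A_T,B_T\rangle$. Take the pair in \eqref{pair}. If its large entry is diagonal, multiply that entry by $1+u$ and use the first identity. Otherwise add $u|b_{kl}|a_{kl}/|a_{kl}|$ to $b_{kl}$, and use the second identity with $|\lambda_i|\lesssim\sqrt n$. The assertion about $B$ follows from \eqref{eig}, since its entries are at most $L$.

(ii) Fix the pivot sequence. By induction, $A_t$ is real analytic on an open set of full measure. Indeed, on each component of this set, each of the functions $a_{kl}$, $a_{kl}\pm\delta$ and $d_k-d_l$ vanishes either identically or on a closed null set. Differentiating the equation $(R_t^*A_{t-1}R_t)_{kl}=0$ gives the formula for $\omega_t$. Thus $B_T$ is the derivative of $A_T$ in the direction $B$. Now use Theorem \ref{main} and $\|B\|_F\lesssim n$.
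\end{proof}

\section{The Largest-Pivot Method}\label{large}

The method of \cite[Algorithm 1]{CZ} always rotates an off-diagonal entry of $A_t$ of largest modulus. We first show that the boundedness assumed in \cite[Theorem 3.5]{CZ} holds for each fixed input with simple standard eigenvalues. Here $t$ counts only the rotations performed.

\begin{proposition}\label{conv}
Let $A$ have simple eigenvalues. Run the largest-pivot method, or the threshold method with geometrically decreasing positive thresholds, without a stopping test. Then $\sup_t\|B_t\|_F<\infty$. The diagonal entries of $A_t+B_t\varepsilon$ converge, up to their order, to the eigenvalues of $A+B\varepsilon$.
\end{proposition}

\begin{proof}
If $A_t$ becomes diagonal, the assertion follows from \eqref{eig}. Otherwise let $O_t$ be the off-diagonal part of $A_t$. A rotation reduces $\|O_t\|_F^2$ by twice the squared modulus of the pivot. In both methods, the pivot is at least a fixed multiple of $\|O_t\|_F$. For the threshold method this holds because, after the first stage, $\|O_t\|_F$ is at most $n$ times the previous threshold. Hence $\|O_t\|_F$ decreases geometrically.

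The diagonal entries of $A_t$ are therefore eventually separated by a fixed amount, and then $|\omega_t|\le C\|B_{t-1}\|_F$. The matrix $B_t$ is obtained from $R_t^*B_{t-1}R_t$ by deleting the two pivot entries and adding $[O_t,\Omega_t]$. Thus
\[
\|B_t\|_F\le(1+C'\|O_t\|_F)\|B_{t-1}\|_F,
\]
and $B_t$ is bounded. Up to unit scalars, the eigenvectors of $A_t$ approach the coordinate vectors. Now apply \eqref{eig}.
\end{proof}

The bound on $B_t$ can, however, be exponential in the order of the matrix.

\begin{theorem}\label{greedy}
There are constants $x>1$, $m$ and $C$ with the following property. For every $n>m$ there are real symmetric matrices $A,B$ of order $n+1$, with half-bandwidth at most $m$ and entries at most $C$ in modulus, such that the first $n$ pivots of the largest-pivot method have modulus one and $B_{n-1}$ has an off-diagonal entry of modulus $x^n$.
\end{theorem}

\begin{proof}
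Let $\psi$ be the continuous piecewise linear function on $[0,\infty)$ with breakpoints $3,10,11$ and
\[
\psi(0)=1,\qquad\psi(3)=\psi(10)=-\tfrac12,\qquad\psi(u)=0\quad(u\ge11).
\]
In this proof $s=\sin\theta$ is the reciprocal of a large integer, and $c=\cos\theta$. Put $m=11/s$ and, for $r\ge1$,
\[
y_r=\psi(s(r-1)),\qquad g_r=\frac{cy_r-y_{r+1}}s=-\psi'\big(s(r-\tfrac12)\big)+O(s).
\]
Both sequences vanish for $r>m$. Also $y_1=1$, $|y_r|<1$ for $r\ge2$, $|g_r|\le\frac12+O(s)$, and $(g_r)$ has total variation $O(1)$.

Use the indices $0,\dots,n$, and put $h_j=\sum_{i=1}^j(-1)^i\tan\theta$. Define $A_{00}=0$ and, for $1\le i<j$,
\[
A_{ij}=(-1)^i\,\frac{y_{j-i}-cy_{j-i+1}}s .
\]
For $j\ge1$, define $A_{0j}=y_j$ and $A_{jj}=h_{j-1}-2(-1)^j\cot2\theta$.

\emph{The standard part.} Put $u_0=e_0$ and
\[
u_j=cu_{j-1}+(-1)^jse_j,\qquad v_j=-(-1)^jsu_{j-1}+ce_j .
\]
Induction on $i$ gives $u_i^TAe_j=y_{j-i}$ and $v_i^TAe_j=(-1)^ig_{j-i}$ for $j>i$. In particular $u_{j-1}^TAe_j=1$. By the choice of $A_{jj}$, it follows inductively that $u_j^TAu_j=h_j$, that $u_j^TAv_j=0$, and that
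\[
u_j^TAu_j-v_j^TAv_j=\frac{(-1)^j}{sc}.
\]
For $j>i$, summation by parts gives
\[
v_i^TAu_j=s\sum_{r=1}^{j-i}(-1)^rc^{j-i-r}g_r=O(s).
\]
Hence $|v_i^TAv_j|\le\frac12+O(s)$. The same bound holds for $A_{ij}$ when $1\le i<j$.

Thus, for small $s$, the entry in position $(0,j)$ is the unique largest off-diagonal entry in the basis $u_{j-1},v_1,\dots,v_{j-1},e_j,\dots,e_n$. The method therefore performs exactly these rotations. Other choices of $R_t$ only permute the basis vectors and multiply them by unit scalars.

\emph{The dual part.} Let $B$ be supported on row and column $0$. Put $z_j=(B_{j-1})_{0j}$ and $k_j=(-1)^j(B_{j-1})_{00}$. The dual part of $u_j$ satisfies $\dot u_j=c\dot u_{j-1}+(-1)^j\chi_jv_j$ for a scalar $\chi_j$. Since $(B_{j-1})_{jj}=0$, the iteration gives
\begin{align*}
z_j&=c^{j-1}B_{0j}+\sum_{r=1}^{j-1}c^{r-1}g_r\chi_{j-r},\\
\chi_j&=sc\,(z_j\cos2\theta-sc\,k_j),\\
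k_{j+1}&=-c^2k_j-2sc\,z_j .
\end{align*}
The last two equations are satisfied by
\[
z_j=x^j,\qquad k_j=-\frac{2sc\,x^j}{x+c^2},\qquad\chi_j=sc\Big(\cos2\theta+\frac{2s^2c^2}{x+c^2}\Big)x^j .
\]
The first one then holds for $j>m$, with $B_{0j}=0$, provided that
\[
F(x):=sc\Big(\cos2\theta+\frac{2s^2c^2}{x+c^2}\Big)\sum_{r=1}^mc^{r-1}g_rx^{-r}=1 .
\]
As $s\to0$,
\[
F(e^{s/10})\to-\int_0^{11}\psi'(u)e^{-u/10}du=5(1-e^{-0.3})-5(e^{-1}-e^{-1.1})>1.1 .
\]
Fix a sufficiently small $s$. Since $F(x)\to0$ as $x\to\infty$, the equation has a root $x>1$. Choose $B_{00}=-k_1$, and choose $B_{01},\dots,B_{0m}$ so that the first equation also holds for $j\le m$. None of these choices depends on $n$, and $(B_{n-1})_{0n}=x^n$.
\end{proof}

All the comparisons in this proof are strict. The growth therefore persists on an open set of dual quaternion Hermitian matrices, which contains matrices with simple standard eigenvalues.

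\section{Final Remarks}\label{final}

We have shown that the dual part in the generalized Jacobi method grows superpolynomially for Gaussian input and random pivots (Theorem \ref{main}). For the largest-pivot rule, it can grow exponentially (Theorem \ref{greedy}). These are statements about exact iterates. Corollary \ref{cor}(i) describes the effect of one unfavorable perturbation, and we have not analyzed the rounding errors of a particular implementation.

The growth comes from applying the dual corrections $\Omega_t$ while the standard part is still far from diagonal. If they are omitted, then $B_t=U_t^*BU_t$, and the norm of the dual part is constant. Step 1 of the three-step method \cite[Algorithm 3]{CZ} proceeds in this way, so our results support that design. They also advise against differentiating through the angles of a Jacobi iteration.

Two questions remain open. First, our argument stops at $T=n^{1+\alpha}$ with $\alpha<2/5$, and we prove no matching upper bound. The rate that we obtain suggests growth $\exp(n^{1/2+o(1)})$ over a full sweep. Second, Theorem \ref{main} uses the randomness of the pivot order. We do not know the growth on Gaussian input for the row-cyclic ordering or for the largest-pivot rule.

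\end{document}
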